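# The Extremizing Effect of Plurality Voting: A Critical Dimension for Uniform Voters and Many Random Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

When voters and $k$ random candidates are uniform on an interval, Tomlinson, Ugander, and Kleinberg showed that the plurality winner becomes uniformly distributed as $k\to\infty$. We determine how far this neutrality extends to elections over several issues. Let voters and independent candidates be uniform on a $d$-dimensional cube or smooth convex body, with Euclidean preferences. We prove that the winner is asymptotically uniform if and only if $d\le 4$. For every $d\ge5$, the winner's distance to the boundary tends to zero in probability. In the cube, the winner is asymptotically extreme on all but a bounded number of issues, and the bound does not depend on $d$. We also find the leading term of the winning vote share in every dimension. The proofs reduce the election to an isoperimetric problem for Voronoi flowers in an orthant, which we bound using Gaussian averages and explicit volume-expanding maps.

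## 1 Introduction

In a plurality election, each voter names one candidate and the most frequently named candidate wins. A common complaint is that a crowded field lets a fringe candidate win with a small share of the vote. This complaint is part of the case for instant runoff voting (IRV), whose effect on moderation remains under empirical study [7].

Tomlinson, Ugander, and Kleinberg [9] gave the comparison a mathematical form. With voters and $k$ random candidates uniform on $[0,1]$, they showed that the IRV winner lies in $[1/6,5/6]$ with probability tending to 1. The plurality winner instead converges to the uniform distribution [9, Theorem 3]. On a line, then, plurality is neutral: it permits extreme winners but gives them no advantage. Their proof closes the interval into a circle and shows that the endpoints do not matter.

The same authors later showed that IRV's worst-case guarantee disappears in hyperrectangles of dimension two or more [10]. That work does not address the random election under plurality. One might expect neutrality to persist, since a cube closes into a torus and a vanishing fraction of the candidates are near its boundary.

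**Locating the critical dimension.** We show that this expectation is correct in exactly four dimensions: $d=1,2,3,4$. For uniform voters and candidates in a cube or smooth convex body of dimension $d\ge5$, plurality has an *extremizing effect*. As $k\to\infty$, the winner lies within $O((\log k/k)^{1/d})$ of the boundary with probability tending to 1 (Theorem 1). In the cube, all but at most $J$ of the winner's coordinates are this close to 0 or 1, where $J$ is an absolute constant (Theorem 3).

The threshold comes from a tradeoff. To win, a candidate needs a large nearby region to be free of rivals. Near the boundary, part of this region falls outside the issue space and is empty for free. For $d\ge4$, we prove that a flat boundary multiplies the smallest volume that must be empty by a factor strictly between $3/4$ and $4/5$. There are also fewer opportunities near the boundary, and this scales the volume one can expect to find empty by $(d-1)/d$. The first effect overtakes the second between $d=4$ and $d=5$.

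Geometrically, the winner is the nucleus of the largest Voronoi cell. Devroye et al. [3] study the volume of a typical cell, and Har-Peled [5] bounds the largest planar cell by $O(\log k/k)$. In unbounded space, large cells are known to be nearly round [6], and Calka and Chenavier [1] give limit laws for extreme cell radii. The closest result to ours is due to Penrose [8], who studies the largest cell *circumradius* in a bounded domain. He obtains a law of large numbers as a maximum over faces, and finds that a smooth boundary dominates for $d\ge3$. Our Theorem 2 has the same form and follows the same strategy of weighing faces against each other. For the circumradius, however, the empty region is a ball and each face contributes its solid angle. For volume, the best shape near a face is unknown, and most of our work goes into controlling it. To our knowledge, the location of the largest-volume cell has not previously been determined in these domains for $d\ge2$.

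All of our probabilistic results hold for fixed $d$ as $k\to\infty$, with sincere voters and non-strategic candidates. They mark the limit of the neutrality theorem in [9], and are not predictions for elections with a handful of candidates.

## 2 Uniform voters in $d$ dimensions

We write $|A|$ for volume, $\|\cdot\|$ for the Euclidean norm, and $B(y,r)$ for a closed ball. Throughout, the issue space $K\subset\mathbb R^d$ has volume 1. It is either the cube $[0,1]^d$ or, for $d\ge2$, a convex body with $C^2$ boundary, which we call *smooth*.

A continuum of voters is uniform on $K$, and $k$ candidates are drawn independently and uniformly from $K$. A candidate's *cell* is the set of points of $K$ with no strictly closer candidate, and their vote share is its volume. Ties between candidates are broken by a uniformly random priority order. Let $P_k$ be the winner's position and $V_k$ the winning share. "With high probability" (w.h.p.) means with probability tending to 1 as $k\to\infty$. Set
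$$\ell=(\log k/k)^{1/d},\qquad L=4\operatorname{diam}K,\qquad \delta=3L\ell .$$

**Theorem 1.** *(Critical dimension for uniform plurality.) Let $K$ be the cube or a smooth convex body.*

*(a) If $d\le4$, then $P_k$ converges in total variation to the uniform distribution on $K$, and $kV_k/\log k\to2^{-d}$ in probability.*

*(b) If $d\ge5$, then w.h.p. $P_k$ is within distance $\delta$ of $\partial K$, and $kV_k/\log k$ converges in probability to a constant greater than $2^{-d}$.*

### 2.1 Flowers and the winning vote share

A candidate at the origin holds a voter at $y$ when no rival is inside $B(y,\|y\|)$. For a nonempty compact set $A$, the union of these balls is the *Voronoi flower* of $A$, a standard object in stochastic geometry [2, 11]:
$$\mathcal F(A)=\bigcup_{y\in A}B(y,\|y\|)=\{z:\sigma_A(z)\ge0\},\qquad \sigma_A(z)=\max_{y\in A}2y\cdot z-\|z\|^2 .$$

Near the boundary, $K$ resembles an *$(m,j)$-orthant*, by which we mean a set
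$$W=[-a_1,\infty)\times\dots\times[-a_m,\infty)\times\mathbb R^j,\qquad a_i\ge0,$$
up to the order of the coordinates. It has $m$ *walls* and $j$ *free* coordinates. The least empty volume needed per unit of vote share is
$$c(m,j)=\inf\frac{|\mathcal F(A)\cap W|}{|A|},$$
where the infimum is over all $(m,j)$-orthants $W$ and compact $A\subset W$ with $|A|>0$. Replacing $A$ by the convex hull of $A\cup\{0\}$ leaves the flower unchanged. We may therefore assume that $A$ is convex and contains 0 whenever convenient.

**Lemma 1.** *The constants satisfy:*

1. $c(m,j)\ge1$ *and* $c(0,j)=2^j$;
2. $c(m+m',j+j')\ge c(m,j)\,c(m',j')$;
3. $c(m+1,j-1)\ge c(m,j)/2$ *for* $j\ge1$.

*Proof.* (1) The flower contains $A$ and $2A$. It equals $2A$ when $A$ is a ball centered at 0.

(2) Let $A\subset W\times W'$. Replace each slice of $A$ parallel to $W$ by the part of its flower in $W$. The resulting set is compact, and by Fubini's theorem its volume is at least $c(m,j)|A|$. Now do the same to its slices parallel to $W'$. For each point $(z,z')$ of the final set, some $(y,y')\in A$ has $\|z-y\|\le\|y\|$ and $\|z'-y'\|\le\|y'\|$. The final set therefore lies in $\mathcal F(A)\cap(W\times W')$.

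(3) Remove one wall of an $(m+1,j-1)$-orthant containing $A$. Reflecting a point from beyond that wall brings it no farther from any point of $A$. Thus the newly exposed part of the flower reflects into the old part, and the volume at most doubles. ∎

We next classify positions by the number of free coordinates around them. In the cube, the *type* of $x$ is the number of its coordinates in $(\delta,1-\delta)$, and the available types are $0,\dots,d$. In a smooth body, $x$ has type $d$ if its distance from $\partial K$ exceeds $\delta$, and type $d-1$ otherwise.

There are $k^{j/d+o(1)}$ candidates of type $j$. For one of them to get share $v\log k/k$, a region of volume at least about $c(d-j,j)\,v\log k/k$ must be empty. This has probability about $k^{-c(d-j,j)v}$. Balancing the two exponents suggests defining
$$\gamma_j=\frac{j}{d\,c(d-j,j)} .$$
In particular, $\gamma_d=2^{-d}$ and $\gamma_0=0$.

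**Theorem 2.** *(Winning vote share.) Let $K$ be the cube or a smooth convex body. Then $kV_k/\log k\to\max_j\gamma_j$ in probability, where $j$ ranges over the available types. W.h.p., the winner's type attains this maximum.*

The proof is in Appendix A. For $d=1$, it recovers the leading term $\log k/(2k)$ of [9, Lemma 1]. It remains to compare the numbers $\gamma_j$.

### 2.2 Five or more dimensions

For the boundary to win, we need just one efficient cell next to a wall. We use a ball shifted slightly toward the wall. Averaging over its radius makes the dimension drop out of the calculation.

**Lemma 2.** *For every $d\ge1$, we have $c(1,d-1)<0.793\cdot2^d$.*

*Proof.* Let $W=\{y:y_1\ge-1.2\}$, let $p=(-0.3,0,\dots,0)$, and let $A_\tau=\{y\in W:\|y-p\|^2\le\tau\}$. If $z\in\mathcal F(A_\tau)$, then for some $y\in A_\tau$,
$$\|z\|^2\le 2z\cdot p+2z\cdot(y-p)\le2z\cdot p+\tfrac12\|z\|^2+2\tau .$$
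This rearranges to $\|z/2-p\|^2-0.09\le\tau$. Hence
$$c(1,d-1)\,|A_\tau|\le\big|\{z\in W:\|z/2-p\|^2-0.09\le\tau\}\big| .$$
Integrating against $\frac12e^{-\tau/2}\,d\tau$ over $\tau>0$ gives
$$c(1,d-1)\int_We^{-\|y-p\|^2/2}\,dy\le e^{0.045}\int_We^{-\|z/2-p\|^2/2}\,dz .$$
With $\Phi$ the standard normal distribution function, we conclude that
$$\frac{c(1,d-1)}{2^d}\le\frac{e^{0.045}\,\Phi(0.3)}{\Phi(0.9)}<\frac{1.0461\cdot0.6180}{0.8159}<0.793. \qquad ∎$$

*Proof of Theorem 1(b).* For $d\ge5$, Lemma 2 gives $\gamma_{d-1}>\frac{0.8}{0.793}\,2^{-d}>\gamma_d$. By Theorem 2, the limiting share constant exceeds $2^{-d}$, and w.h.p. the winner does not have type $d$. ∎

### 2.3 Four or fewer dimensions

Now we must rule out every cell shape at every distance from a wall. We construct a map that sends each voter $y$ into $B(y,\|y\|)$, never moves a point toward the wall, and expands volume. Proving isoperimetric inequalities with such maps is an idea of Knothe and Gromov; see [4] for a version in convex cones. Our map is specified by one function of one variable.

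**Lemma 3.** *Let $d\ge2$ and $\theta_0\in(\pi/2,3\pi/4)$. Let $q$ be a nondecreasing $C^1$ function on $[0,\theta_0]$ with $q(0)=0$. Suppose that $q(\theta)+\cot\theta\ge0$ on $(0,\theta_0]$, with equality at $\theta_0$, and that on this interval*
$$(1+q^2+q')(1+q\cot\theta)^{d-2}\le\lambda. \tag{1}$$
*Then $c(1,d-1)\ge\min\{2^d/\lambda,\ \mu_0^{d-1}\}$, where $\mu_0=2/(1-\cot^2\theta_0)$.*

*Proof.* Put the wall in the last coordinate. Write each point off the last axis as $r(\omega,s)$, with $r>0$, $\omega\in S^{d-2}$, and $s\in\mathbb R$. The volume element is $r^{d-1}\,dr\,d\omega\,ds$.

Let $s_0=\cot\theta_0\in(-1,0)$. For $s=\cot\theta\ge s_0$, write $q=q(\theta)$ and define
$$\xi(s)=\frac{s-q}{1+sq},\qquad\mu(s)=\frac2{1+sq}.$$
The denominators are positive because $0\le q\le-s_0<1$. For $s\le s_0$, define $\xi(s)=\mu_0s$ and $\mu(s)=\mu_0$. The definitions agree at $s_0$.

For $s>s_0$, we have $dq/ds=-q'(\theta)/(1+s^2)$, and so
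$$\xi'(s)=\frac{1+q^2+q'}{(1+sq)^2}>0 .$$
As $s\to\infty$, we have $sq\to q'(0)$, so $\xi(s)\to\infty$. Thus $\xi$ is an increasing bijection of $\mathbb R$, and
$$T\big(r(\omega,\xi(s))\big)=\mu(s)\,r(\omega,s)$$
defines a bijection of the complement of the axis. We check three properties.

First, $T(y)\in B(y,\|y\|)$. This is equivalent to $\mu(1+s^2)\le2(1+s\xi)$. For $s\ge s_0$, equality holds. For $s\le s_0$, the inequality reads $\mu_0(1-s^2)\le2$, which holds because $s^2\ge s_0^2$.

Second, $T$ never decreases the last coordinate. Indeed, $\mu s-\xi$ equals $(s+q)/(1+sq)\ge0$ for $s\ge s_0$, and equals 0 for $s\le s_0$.

Third, the Jacobian of $T$ is $\mu^d/\xi'$. This is at least $2^d/\lambda$ for $s>s_0$ by (1), and equals $\mu_0^{d-1}$ for $s<s_0$.

By the first two properties, $T$ maps any compact $A\subset W$, apart from a null set, into $\mathcal F(A)\cap W$. The third gives the volume bound. ∎

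Appendix B supplies explicit functions $q$ that prove the following.

**Lemma 4.** *We have $c(1,1)>2.83$ and $c(1,3)>12$.*

These two bounds also handle the lower-dimensional faces of the cube.

**Proposition 1.** *If $0\le j<d\le4$, then $\gamma_j<\gamma_d$.*

*Proof.* The case $j=0$ is immediate. Otherwise we need $c(d-j,j)>2^dj/d$, which follows from Lemmas 1 and 4:

| $d$ | $j$ | Lower bound | Required |
|---|---|---|---|
| 2 | 1 | $c(1,1)>2.83$ | $2$ |
| 3 | 2 | $c(1,2)\ge2c(1,1)>5.66$ | $16/3$ |
| 3 | 1 | $c(2,1)\ge c(1,1)\,c(1,0)>2.83$ | $8/3$ |
| 4 | 3 | $c(1,3)>12$ | $12$ |
| 4 | 2 | $c(2,2)\ge c(1,1)^2>8$ | $8$ |
| 4 | 1 | $c(3,1)\ge c(2,2)/2>4$ | $4$ |

∎

For $d\le4$, the winner is therefore w.h.p. of type $d$. Appendix A completes the proof of Theorem 1(a) by coupling the election to one held on many small tori.

## 3 Winners in the cube

A point on the boundary of the cube may be extreme on just one issue. We now show that in high dimensions, the plurality winner is extreme on nearly all of them.

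**Theorem 3.** *(Extreme on all but boundedly many issues.) There is an absolute constant $J$ such that, for every fixed $d$ and $K=[0,1]^d$, w.h.p. at most $J$ coordinates of $P_k$ lie in $(\delta,1-\delta)$. One may take $J=28800$.*

We have not optimized $J$. The idea is that giving up one of $j$ free coordinates costs a factor $1-1/j$ in the numerator of $\gamma_j$, whereas the new wall always saves a fixed fraction of the denominator. To prove the second claim without knowing the optimal shapes, we first bound the cost of one extra dimension.

**Lemma 5.** *If $n=m+j\ge1$, then $c(m,j+1)\le120\,c(m,j)$.*

*Proof.* Let $A$ be a compact convex subset of an $(m,j)$-orthant $W$, with $0\in A$ and $|A|>0$. Set
$$E=\mathcal F(A)\cap W,\qquad R=\max_{y\in A}\|y\|,\qquad\rho=\frac R{4\sqrt n},$$
and let $f=\sigma_A+\rho^2$ and $E'=\{z\in W:f(z)\ge0\}$. We will bound the flower of $A\times[-\rho,\rho]$ using two estimates.

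*The set $E'$ is not much larger than $E$.* If $y\in A$ has norm $R$, then $E$ contains $B(y,R)\cap(y+[0,\infty)^n)$. Hence $|E|\ge|B(0,R/2)|$.

Fix a unit vector $u$ and let $h=\max_{y\in A}y\cdot u\ge0$. In direction $u$, the flower extends to radius $2h$, and $\{f\ge0\}$ extends to radius $h+\sqrt{h^2+\rho^2}$. If $h\ge R/8$, the latter is at most
$$2h\left(1+\frac{\rho^2}{4h^2}\right)\le2h\left(1+\frac1n\right).$$
If $h<R/8$, it is less than $R/2$. Since $W$ is star-shaped about 0, we get $E'\subset(1+1/n)E\cup B(0,R/2)$. Therefore $|E'|\le(e+1)|E|$.

*The mean of $f$ on $E'$ is $O(\rho^2)$.* Let $z\in E'$, and let $y\in A$ attain the maximum in $\sigma_A(z)$. The ball $B(y,\sqrt{\|y\|^2+\rho^2})$ is contained in $\{f\ge0\}$. Its chord through $z$ in coordinate direction $i$ has half-length at least $\sqrt{f(z)}$. The upper half of this chord lies in $W$, since its midpoint has $i$th coordinate $y_i$. So the line through $z$ in direction $i$ meets $E'$ in a set of measure at least $\sqrt{f(z)}$.

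On a subset of $\mathbb R$ of measure $b$, the mean of $t^2$ is at least $b^2/12$. Applying this on each such line gives $\int_{E'}f\le12\int_{E'}z_i^2$. Now average over $i$ and use $\|z\|\le2R+\rho\le9R/4$:
$$\int_{E'}f\le\frac{12}n\left(\frac{9R}4\right)^2|E'|=972\,\rho^2|E'| .$$

Finally, $(z,t)$ lies in the flower of $A\times[-\rho,\rho]$ exactly when $(|t|-\rho)^2\le f(z)$. By Cauchy–Schwarz, the volume of this flower in $W\times\mathbb R$ is at most
$$2\int_{E'}(\rho+\sqrt f)\le2\rho\,(1+\sqrt{972})(e+1)|E|<120\cdot2\rho\,|E| .$$
Divide by $2\rho|A|$ and take the infimum. ∎

**Lemma 6.** *If $j\ge1$ and $m+j\ge2$, then $c(m+1,j-1)\le(1-1/28800)\,c(m,j)$.*

*Proof.* Write $c=c(m,j)$ and $p=1/240$, and fix $\varepsilon>0$. Choose an orthant $W=W'\times\mathbb R$, with $W'$ an $(m,j-1)$-orthant, and a compact convex $A\subset W$ of positive volume with $|\mathcal F(A)\cap W|\le(1+\varepsilon)c|A|$.

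Let $G(s)$ be the fraction of $A$ whose last coordinate is at most $-s$. After a reflection, we may assume $G(0)\ge1/2$. Choose $s>0$ with $G(s)=p$. The Brunn–Minkowski inequality shows that $G$ is log-concave, so
$$G(2s)\le G(s)^2/G(0)\le2p^2 .$$

Add a wall at height $-2s$, and discard the part of $A$ below it. We lose at most a $2p^2$ fraction of $A$.

We lose a larger fraction of the flower. If $A_t\subset W'$ is the slice of $A$ at height $t$, then
$$(\mathcal F(A_t)\cap W')\times\{2t\}\subset\mathcal F(A)\cap W .$$
Integrating over $t<-s$, the part of $\mathcal F(A)\cap W$ below the new wall has volume at least $2c(m,j-1)\,p|A|$. By Lemma 5, this is at least $4p^2c|A|$. Letting $\varepsilon\to0$, we obtain
$$c(m+1,j-1)\le\frac{1-4p^2}{1-2p^2}\,c\le(1-2p^2)\,c ,$$
and $2p^2=1/28800$. ∎

*Proof of Theorem 3.* If $28800<j\le d$, Lemma 6 gives
$$\frac{\gamma_{j-1}}{\gamma_j}\ge\frac{1-1/j}{1-1/28800}>1 .$$
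No such $j$ attains the maximum in Theorem 2. ∎

## 4 Discussion

With uniform voters and many random candidates, plurality's neutrality on the line extends to cubes and smooth convex bodies through dimension four. Beyond that, the winner comes from a vanishing fraction of the field next to the boundary. Because the threshold is the same for a ball as for a cube, the effect does not depend on corners. We close with three questions.

First, what is the best $J$? Lemmas 1, 2, and 4 show that for every $d\ge4$, the first wall multiplies $c$ by a factor strictly between $3/4$ and $4/5$. If every later wall did the same, $\gamma_j$ would be uniquely maximized at $j=4$. We therefore conjecture that for $d\ge4$, the winner in the cube is non-extreme on exactly four issues. We have proved this only for $d=4$.

Second, how many candidates are needed to see the effect? Our inequalities have small margins in dimensions four and five, and convergence there may be very slow. It would be useful to understand the case where $d$ grows with $k$, as well as voter densities that thin out toward the boundary.

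Third, does IRV resist this effect? The absence of worst-case guarantees in hyperrectangles [10] does not determine what happens with random candidates. Showing that the IRV winner does not concentrate at the boundary would separate the two rules in every dimension $d\ge5$.

## References

[1] P. Calka and N. Chenavier. Extreme values for characteristic radii of a Poisson-Voronoi tessellation. arXiv:1304.0170, 2013.

[2] P. Calka, Y. Demichel, and N. Enriquez. The Poisson-Voronoi cell around an isolated nucleus. arXiv:1612.03029, 2016.

[3] L. Devroye, L. Györfi, G. Lugosi, and H. Walk. On the measure of Voronoi cells. arXiv:1512.04267, 2015.

[4] A. Figalli and E. Indrei. A sharp stability result for the relative isoperimetric inequality inside convex cones. arXiv:1210.3113, 2012.

[5] S. Har-Peled. The prophet and the Voronoi diagram. arXiv:2604.23021, 2026.

[6] D. Hug, M. Reitzner, and R. Schneider. Large Poisson-Voronoi cells and Crofton cells. *Advances in Applied Probability*, 36, 2004.

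[7] D. McCune et al. Candidate moderation under instant runoff and Condorcet voting: Evidence from the Cooperative Election Study. arXiv:2603.03619, 2026.

[8] M. D. Penrose. Random Euclidean coverage from within. arXiv:2101.06306, 2021.

[9] K. Tomlinson, J. Ugander, and J. Kleinberg. The moderating effect of instant runoff voting. *AAAI*, 2024. Extended version, arXiv:2303.09734.

[10] K. Tomlinson, J. Ugander, and J. Kleinberg. Exclusion zones of instant runoff voting. arXiv:2502.16719, 2025.

[11] S. A. Zuyev. Estimates for distributions of the Voronoi polygon's geometric characteristics. *Random Structures and Algorithms*, 3:149–162, 1992.

## A Additional proofs

We begin with two observations.

**Cells are small.** By convexity, $|B(x,r)\cap K|\ge(r/\operatorname{diam}K)^d$ for $x\in K$ and $r\le\operatorname{diam}K$. A maximal $L\ell/2$-separated subset of $K$ has $O(k)$ points. The ball of radius $L\ell/2$ around any one of them contains no candidate with probability at most $k^{-2^d}\le k^{-2}$. So w.h.p. every point of $K$ is within $L\ell$ of a candidate. We call this the *covering event*. On it, each cell lies within $L\ell$ of its candidate.

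**Locally, $K$ is an orthant.** Put $K_x=(K-x)/\ell$. We say that $K$ *matches $W$ at $x$ to radius $\rho$* if, after an orthogonal change of coordinates,
$$K_x\subset W\qquad\text{and}\qquad|(W\setminus K_x)\cap B(0,\rho)|=o(1).$$
The following hold, with the error uniform in $x$.

- **(G1)** At each point of type $j$, $K$ matches some $(d-j,j)$-orthant to radius $3L$.
- **(G2)** Fix an available type $j\ge1$, a $(d-j,j)$-orthant $W$, and $\rho>0$. There are $\Omega(\ell^{-j})$ points of $K$, pairwise more than $2\rho\ell$ apart, at which $K$ matches $W$ to radius $\rho$.

For (G1) in the cube, keep the walls within distance $\delta$ of $x$. For type $d-1$ in a smooth body, use the tangent half-space at the nearest boundary point. At distance $O(\ell)$ from that point, the boundary is within $O(\ell^2)$ of its tangent plane. For type $d$, use $W=\mathbb R^d$.

For (G2), take well-separated points in the middle of a $j$-dimensional face, or on the smooth boundary, and move them inward by $a_i\ell$ from each wall. When $j=d$, use a grid in the interior.

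**Lemma 7.** *Let $S_k\subset K$ be a deterministic measurable set of points of type $j$, with $|S_k|\le k^{\alpha-1+o(1)}$ for some $\alpha\ge0$. If $v>\alpha/c(d-j,j)$, then w.h.p. no candidate in $S_k$ has share at least $v\ell^d$.*

*Proof.* Choose $\varepsilon>0$ so that $\beta=c(d-j,j)\,v-2\varepsilon>\alpha$. Condition on a given candidate being at $x\in S_k$, and use the rescaled coordinates and orthant $W$ from (G1). Suppose that the covering event holds and that the rescaled cell $A$ has $|A|\ge v$. Then $0\in A\subset W\cap B(0,L)$, and $\{\sigma_A>0\}$ contains no other candidate.

Along a ray from 0, we have $\sigma_A=h^2-(r-h)^2$ for some $h\in[0,L]$. So $\{0\le\sigma_A\le t\}$ lies in $B(0,2L)$ and meets each ray in length at most $2\sqrt t$. Fix $t>0$, independently of $A$ and $k$, so that this set has volume at most $\varepsilon$.

Fix a grid of cubes of diameter at most $\min\{L,t/(8L)\}$. Let $U$ be the union of the grid cubes that meet $\{\sigma_A>t\}$. Since $\sigma_A$ is $8L$-Lipschitz on $B(0,3L)$, it is positive on $U$. Thus $U$ contains no other candidate, and for large $k$,
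$$|U\cap K_x|\ge|\mathcal F(A)\cap W|-\varepsilon-o(1)\ge\beta .$$

The number of possible sets $U$ is bounded independently of $k$. Each fixed set with $|U\cap K_x|\ge\beta$ avoids the other candidates with probability at most $(1-\beta\ell^d)^{k-1}=k^{-\beta+o(1)}$. Summing over the sets and the candidates gives the bound $k|S_k|\,k^{-\beta+o(1)}\to0$. ∎

**Lemma 8.** *If $j\ge1$ is an available type and $0<v<\gamma_j$, then w.h.p. $V_k\ge v\ell^d$.*

*Proof.* By the definition of $c$ and scaling, there are a $(d-j,j)$-orthant $W$ and a compact $A\subset W$ containing 0 with $|A|>v$ and $|\mathcal F(A)\cap W|<j/d$. For small $\eta>0$, the set
$$E=W\cap\bigcup_{y\in A}B(y,\|y\|+\eta)$$
also has volume less than $j/d$. Let $D=W\cap B(0,\eta)$, a subset of $E$.

Apply (G2) with $\rho$ large enough that $E\subset B(0,\rho)$. Let $D_i\subset E_i$ be the resulting copies of $D$ and $E$, returned to the original scale and intersected with $K$. The sets $E_i$ are disjoint.

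Call $i$ *successful* if $E_i$ contains exactly one candidate and that candidate lies in $D_i$. In rescaled coordinates, this candidate is within $\|y\|+\eta$ of each $y\in A$, and every rival is farther away. Its share is therefore at least $(|A|-o(1))\ell^d$, which exceeds $v\ell^d$ for large $k$.

The probability that $i$ succeeds is
$$p_i=k|D_i|(1-|E_i|)^{k-1}\ge k^{-|E|+o(1)} .$$
There are at least $k^{j/d+o(1)}$ indices, so $\sum_ip_i\to\infty$. Two distinct indices both succeed with probability
$$k(k-1)|D_i||D_{i'}|\,(1-|E_i|-|E_{i'}|)^{k-2}\le\frac{p_ip_{i'}}{(1-|E_i|)(1-|E_{i'}|)}=(1+o(1))\,p_ip_{i'} .$$
By Chebyshev's inequality, w.h.p. some index succeeds. ∎

*Proof of Theorem 2.* The points of type $j$ have total volume $O(\ell^{d-j})=k^{j/d-1+o(1)}$. For any $\varepsilon>0$, Lemma 7 shows that w.h.p. every candidate of type $j$ has share below $(\gamma_j+\varepsilon)\ell^d$. Lemma 8 shows that w.h.p. $V_k\ge(\max_j\gamma_j-\varepsilon)\ell^d$. Both claims follow on taking $\varepsilon$ small. ∎

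The last step adapts the circle-cutting argument of [9], which its authors credit to Robert Kleinberg and Spencer Peters.

*Proof of Theorem 1(a).* Theorem 2 and Proposition 1 give the limit of $kV_k/\log k$, and show that w.h.p. the winner has type $d$.

Take a grid of side $\sqrt\ell$, and call its cubes contained in $K$ *blocks*. The *core* of a block consists of its points farther than $\delta$ from the block's boundary. The points of $K$ outside all cores have volume $O(\sqrt\ell)=k^{-1/(2d)+o(1)}$. Apply Lemma 7 to those of type $d$, with $\alpha=1-1/(2d)$. W.h.p., all candidates there have share below $(1-1/(4d))\,2^{-d}\ell^d$. So the winner is w.h.p. in a core.

Now wrap each block into its own torus. Score each candidate in a block by the volume of their cell on that torus. Let $Q_k$ be the position of the highest-scoring candidate, using the same priority order for ties. W.h.p. some block is occupied, so $Q_k$ is defined.

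The law of $Q_k$ is invariant under permuting the blocks and translating each torus. Conditional on being defined, $Q_k$ is therefore uniform on the union of the blocks, which has volume $1-o(1)$. In particular, it is w.h.p. in a core.

On the covering event, every core candidate's score equals their vote share. To see this, represent the torus by repeating its block periodically. The periodic and original configurations agree within $3L\ell$ of the candidate, so the two cells agree within $3L\ell/2$. Both cells are convex and the original lies within $L\ell$, so they coincide.

Thus w.h.p. $P_k$ and $Q_k$ are both the position of the best core candidate. This gives convergence in total variation. ∎

## B Calculations for $c(1,1)$ and $c(1,3)$

We prove Lemma 4 by applying Lemma 3 twice.

### B.1 Dimension two

Take $q(\theta)=0.64\tanh(0.64\,\theta)$. Then $1+q^2+q'=1.4096$ identically, so (1) holds with $\lambda=1.4096$.

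Since $q'<1$, the function $q+\cot\theta$ is strictly decreasing on $(0,\pi)$. It is positive at $\theta=2.07$, where $q=0.555\ldots$ and $\cot\theta=-0.545\ldots$, and negative at $3\pi/4$. Let $\theta_0$ be its zero. Then $-\cot\theta_0=q(\theta_0)>0.55$, so $\mu_0>2/(1-0.55^2)>2.86$. Lemma 3 gives
$$c(1,1)\ge\min\{4/1.4096,\ 2.86\}>2.83 .$$

### B.2 Dimension four

Let $\tau=\tan(\theta/2)$ and $w=\tau^2$, and take
$$q=\tau\,(0.195+0.028\,w).$$
We have $\cot\theta=(1-w)/(2\tau)$ and $d\tau/d\theta=(1+w)/2$. Hence
$$q+\cot\theta=\frac{1-0.61\,w+0.056\,w^2}{2\tau}.$$
The numerator decreases on $[0,2.02]$. It equals $0.0001456$ at $w=2.01$ and is negative at $w=2.02$. Its zero $w_0\in(2.01,2.02)$ determines $\theta_0\in(\pi/2,3\pi/4)$, with
$$\cot^2\theta_0=\frac{(w_0-1)^2}{4w_0}>0.1268 .$$
Thus $\mu_0>2.29$ and $\mu_0^3>12.008$.

To check (1), put $t=w-1$, so that $|t|\le1.02$. The two factors are exactly
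$$1+q^2+q'=1.328729+0.285717\,t+0.055272\,t^2+0.000784\,t^3,$$
$$1+q\cot\theta=1-0.1115\,t-0.014\,t^2 .$$
The left side of (1) is therefore a polynomial of degree seven. Its coefficients, rounded to six decimal places, are:

| $1$ | $t$ | $t^2$ | $t^3$ | $t^4$ | $t^5$ | $t^6$ | $t^7$ |
|---|---|---|---|---|---|---|---|
| 1.328729 | −0.010590 | −0.029128 | −0.011841 | 0.000117 | 0.000216 | 0.000013 | 0.000000 |

The last five coefficients have absolute values summing to less than $0.0122$. For $|t|\le1.02$, those terms contribute at most $0.0122\cdot1.02^5\,t^2\le0.0135\,t^2$. So the polynomial is at most
$$1.3288+0.0106\,|t|-0.0156\,t^2\le1.3288+\frac{0.0106^2}{4\cdot0.0156}<1.331 .$$
Lemma 3 with $\lambda=1.331$ now gives
$$c(1,3)\ge\min\{16/1.331,\ 12.008\}>12. \qquad ∎$$
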